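# SHARP REGULARITY OF COSTATES FOR SMOOTH VARIATIONAL PROBLEMS WITH ROUGH STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Necessary conditions for problems with a Lipschitz state constraint provide a costate of bounded variation. We determine what remains when the constraint function has only a modulus of continuity $\omega$ and a direction of decrease. For Lagrangians with a quadratic upper expansion along the minimizer, bounded variation is replaced by an explicit inequality. For a class of moduli that includes the Hölder ones, the inequality is exact. Each bounded scalar solution occurs, on compact subintervals and up to a constant factor, as a velocity component of a unique shortest path in an epigraph in $R^3$.

It follows that the usual multiplier rule fails for every concave modulus weaker than Lipschitz. Shortest paths in $C^{0,\alpha}$ domains, $0<\alpha<1$, are differentiable outside a set of Hausdorff dimension at most $1-\alpha$, and their velocities lie locally in $W^{s,2-\alpha}$ for $s<\alpha/(2-\alpha)$. These bounds are sharp in $R^3$. In contrast, any measurable unit vector function uniformly close enough to a constant is the velocity of a shortest path in an almost isometric bi-Lipschitz image of a half-space of $R^3$.

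## 1. INTRODUCTION

Consider the problem

$$
\begin{aligned}
&\text{Minimize } \int_0^1L(t,x(t),\dot x(t))\,dt\\
&\text{over arcs } x\in W^{1,1}([0,1];R^n) \text{ with given endpoints and } h(t,x(t))\le 0 \text{ for all } t.
\end{aligned}\tag{P}
$$

Vinter and Zheng [14, Thm. 3] associate with a minimizer $\bar x$ a number $\lambda\ge0$, an arc $p$ and a non-negative measure $\mu$, not all zero. The Euler–Lagrange and Weierstrass conditions then hold with the costate

$$
q(t)=p(t)+\int_{[0,t)}\gamma\,d\mu,\qquad \gamma(t)\in\partial_x^>h(t,\bar x(t))\quad\mu\text{-a.e.}\tag{1}
$$

Here $\gamma$ is $\mu$-integrable, and $\mu$ is supported where the constraint is active. The set $\partial_x^>h$ is the convex hull of the limits of subgradients at nearby points where $h>0$. From this result they derive conditions for differential inclusions which extend those of Ioffe [6] and of Loewen and Rockafellar [8].

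Two requirements on the state constraint appear in [14]. The function $h$ must be Lipschitz in $x$. In addition, the conditions are informative only if $0\notin\partial_x^>h$ at active points. Later work, notably by Clarke [4] and by Bettiol, Boccia and Vinter [3], has relaxed the hypotheses on the dynamics much further. Sussmann [12] admits certain non-Lipschitz constraints, provided that they have first order approximations along $\bar x$. We know of no account of what happens at a general Hölder boundary.

Our goal is to find how far the two requirements can be weakened.

1) Suppose that $h$ has modulus $\omega$ and decreases in a fixed direction $e$, and that $L$ satisfies a one-sided smoothness hypothesis. Then the $e$-component of $q-p$ still defines a measure $\mu$. The other components are controlled by $\mu$ through inequality (2) below (Theorem 3).

2) Inequality (2) has a converse. For regular moduli, every bounded scalar solution is realized, locally and up to a constant factor, by a shortest path in $R^3$ (Theorem 6). Hence (1) fails for every non-Lipschitz modulus. We also obtain the optimal Sobolev exponents and the optimal dimension of the singular set in the Hölder case (Corollary 5 and Theorem 7).

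3) If $h$ is Lipschitz, and nondegeneracy is assumed only for the unconvexified subgradients, then no regularity of the costate survives (Theorem 8).

There are related results in geometry. Usov [13] bounded the total curvature of geodesics on convex Lipschitz graphs, and Berg [2] extended the bound to Lipschitz epigraphs. The monotonicity in Theorem 3(ii) is a form of Liberman's lemma, on which those bounds rest. For smooth obstacles see [1]. The exponent $\alpha/(2-\alpha)$ occurs in the theorem of Lytchak and Yaman [9] that geodesics of $C^{0,\alpha}$ Riemannian metrics are of class $C^{1,\alpha/(2-\alpha)}$. With a Hölder obstacle the velocity may instead be discontinuous on a set of positive dimension.

The proofs borrow three devices. These are the duality between the functional of Rudin, Osher and Fatemi [11] and the taut string problem (see [5]), Maz'ya's dyadic truncation [10], and slowly rotating maps of the kind studied by John [7].

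We now fix notation. The letter $I$ denotes a bounded open interval, and $I^r$ is its open $r$-neighbourhood, with $I^0=I$. We write $\operatorname{Var}_I$ for essential total variation on $I$, and $d_A$ for the distance to a set $A$. For $0<s<1\le m$, the space $W^{s,m}(I)$ consists of the $u\in L^m(I)$ with

$$\int_I\int_I\frac{|u(t)-u(t')|^m}{|t-t'|^{1+sm}}\,dt\,dt'<\infty .$$

**Definition 1.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ whose only zero is $0$. It is *regular* if there is $\vartheta>1$ such that $\omega(2\delta)\ge\vartheta\omega(\delta)$ for all $\delta>0$.

The powers $\delta^\alpha$, $0<\alpha\le1$, are regular moduli.

**Definition 2.** For $u\in L^2(I;R^n)$ and $\delta>0$ put

$$E_I(u,\delta):=\inf_w\Big\{\delta\operatorname{Var}_I(w)+\frac12\int_I|u-w|^2dt\Big\}.$$

A function $u\in L^2((0,1);R^n)$ and a non-negative Radon measure $\mu$ on $(0,1)$ form an *$\omega$-pair* if there is $C\ge1$ such that

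$$E_I(u,\delta)\le C\Big[\omega(\delta)\,\mu(I^r)+\frac{\omega(\delta)^2}{r}\Big]\tag{2}$$

whenever $I^r\subset(0,1)$ and $0<C\omega(\delta)\le r$.

## 2. THE LAGRANGE PROBLEM WITH A NON-LIPSCHITZ STATE CONSTRAINT

Let $\bar x$ be a $W^{1,1}$ local minimizer for (P) with finite cost. We assume the following for some $\epsilon>0$.

- **(H1)** $L$ is Lebesgue–Borel measurable. There exist $p\in W^{1,1}$, $q\in L^2$, $k\in L^1$, $K>0$ and $N\in(0,\infty]$ such that, for a.e. $t$,
$$L(t,\bar x+y,\dot{\bar x}+v)\le L(t,\bar x,\dot{\bar x})+\dot p(t)\cdot y+q(t)\cdot v+k(t)|y|^2+K|v|^2$$
whenever $|y|\le\epsilon$ and $|v|\le N$. If $N<\infty$, then $q\in L^\infty$.

- **(H2)** $h$ is upper semicontinuous. There exist a modulus $\omega$ and a vector $e$ such that
$$h(t,\bar x(t)+y+\eta e)\le h(t,\bar x(t))+\omega(|y|)-\eta$$
for all $t$, all $|y|\le\epsilon$ and all $0\le\eta\le\epsilon$.

**Theorem 3.** *Assume (H1) and (H2), and put $\nu:=q-p$. Then*

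*(i) $\nu$ is a.e. constant on each open interval on which $h(t,\bar x(t))<0$;*

*(ii) the distribution $\mu:=-\frac{d}{dt}(e\cdot\nu)$ is a non-negative Radon measure on $(0,1)$;*

*(iii) $(\nu,\mu)$ is an $\omega$-pair.*

**Comments.** (1) Hypothesis (H1) holds, with $\dot p=L_x$ and $q=L_v$, if $L$ is $C^2$ and $\bar x$ is Lipschitz. The Lagrangians of [14] can be far less regular. The generality gained here concerns $h$ alone.

(2) Hypothesis (H2) holds for $h(x)=\phi(x_1,\dots,x_{n-1})-x_n$ if $\phi$ has modulus $\omega$. A shortest path in the epigraph of $\phi$, run at constant speed, solves (P) with $L=\frac12|v|^2$. In this case $p=0$ and $\nu=q=\dot{\bar x}$.

We need the following known duality, whose short proof we include.

**Lemma 4.** *The infimum in $E_I(u,\delta)$ is attained at a unique $w$, and $\|w\|_\infty\le\|u\|_\infty$. We have $u-w=\dot\psi$, where $\psi\in W_0^{1,2}(I;R^n)$, $|\psi|\le\delta$ and*

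$$E_I(u,\delta)=\int_I\big(u\cdot\dot\psi-\tfrac12|\dot\psi|^2\big)dt.\tag{3}$$

*Furthermore, $E_I(u,\delta)/\delta\to\operatorname{Var}_I(u)$ as $\delta\downarrow0$.*

*Proof.* Let $\psi$ maximize the integral in (3) over $\{\psi\in W_0^{1,2}:|\psi|\le\delta\}$. Call the maximum $A$, and put $w=u-\dot\psi$. Optimality gives $\int w\cdot\dot\chi\le\int w\cdot\dot\psi$ for every competitor $\chi$. Thus $\delta\operatorname{Var}_I(w)=\int w\cdot\dot\psi$.

For any $\tilde w$,

$$\delta\operatorname{Var}_I(\tilde w)+\tfrac12\int|u-\tilde w|^2\ge\int\big(\tilde w\cdot\dot\psi+\tfrac12|u-\tilde w|^2\big)=A+\tfrac12\int|w-\tilde w|^2,$$

with equality for $\tilde w=w$. This proves (3) and uniqueness. Projection onto the ball of radius $\|u\|_\infty$ increases neither term of the functional, which gives the bound on $w$.

The last assertion follows from $E_I(u,\delta)\le\delta\operatorname{Var}_I(u)$ and the lower semicontinuity of $\operatorname{Var}_I$ on $L^2$. $\square$

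*Proof of Theorem 3.* Reduce $\epsilon$ so that $\bar x$ is minimizing within $W^{1,1}$ distance $\epsilon$. Put $K_1=K+\|k\|_{L^1}$. Suppose that $\chi\in W_0^{1,2}$, $\|\dot\chi\|_{L^1}\le\epsilon$, $|\dot\chi|\le N$, and $\bar x+\chi$ is feasible. By (H1) and integration by parts,

$$0\le\int_0^1\nu\cdot\dot\chi\,dt+K_1\int_0^1|\dot\chi|^2dt.\tag{4}$$

Small multiples of a test function supported where the constraint is inactive are admissible in (4). This gives (i). Small positive multiples of $\eta e$, with $\eta\ge0$ a test function, give (ii).

For (iii), fix $c\in(0,1]$ with $4K_1c\le1$ and $2c\|\nu\|_{L^2}\le\epsilon$. If $N<\infty$, require also $4c\|\nu\|_\infty\le N$. Given $I$, $r$ and $\delta$, take $\psi$ from Lemma 4 for $u=\nu$, and extend it by zero. Comparison with $w=0$ gives $\|\dot\psi\|_{L^2}\le\|\nu\|_{L^2}$, and Lemma 4 gives $|\dot\psi|\le2\|\nu\|_\infty$. Set

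$$\eta(t)=\omega(\delta)\big(1-2d_I(t)/r\big)^+,\qquad\chi=-c\psi+\eta e.$$

Then $\eta\ge\omega(c|\psi|)$. If $C$ is large and $C\omega(\delta)\le r$, then $\chi$ is therefore admissible in (4). We obtain

$$c\int\nu\cdot\dot\psi\le\int\eta\,d\mu+\frac c2\int|\dot\psi|^2+8K_1|e|^2\frac{\omega(\delta)^2}r .$$

By (3), this yields (2). $\square$

**Corollary 5.** *Under the hypotheses of Theorem 3 the following hold.*

*(a) If $\omega(\delta)=O(\delta)$, then $d\nu=\gamma\,d\mu$ on $(0,1)$ for a bounded function $\gamma$.*

*(b) If $\omega(\delta)=O(\delta^\alpha)$ with $0<\alpha<1$, then $q\in W^{s,2-\alpha}_{\rm loc}(0,1)$ for all $0<s<\alpha/(2-\alpha)$. The non-Lebesgue points of the precise representative of $q$ form a set of Hausdorff dimension at most $1-\alpha$.*

*(c) If $\omega(\delta)=o(\delta^{1/2})$, then $\nu$ is a.e. constant on each open interval of $\mu$-measure zero.*

Suppose that a closed set in $R^n$ is, near each boundary point and in suitable orthonormal coordinates, the epigraph of a $C^{0,\alpha}$ function. Part (b) applies to short subarcs of any constant speed shortest path in this set. Such a path is therefore differentiable outside a set of dimension at most $1-\alpha$.

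*Proof.* For (a) and (c), divide (2) by $\delta$ and let $\delta\downarrow0$. In case (c) the variation vanishes. In case (a) we get $\operatorname{Var}_I(\nu)\le C'\mu(I^r)$, so $|d\nu|\le C'\mu$.

For (b), fix $I$ with closure in $(0,1)$ and put $m=2-\alpha$. Constants may now change from line to line. We have

$$E_I(q,\delta)\le E_I(\nu,\delta)+\delta\|\dot p\|_{L^1}\le C\delta^\alpha$$

for small $\delta$. Since $E_I(q,\cdot)$ is bounded, $E_I(q,\delta)\le C\delta^\alpha$ holds for all $\delta$.

For $0<\ell<1$ write $\Delta q(t)=q(t+\ell)-q(t)$ on $I\cap(I-\ell)$. Given $\theta>0$, let $w$ be optimal for $E_I(q,\theta\ell)$. Chebyshev's inequality, applied to $\Delta w$ and $\Delta(q-w)$, gives

$$|\{|\Delta q|>\theta\}|\le\frac{2\ell}\theta\operatorname{Var}_I(w)+\frac{16}{\theta^2}\int_I|q-w|^2\le\frac{32}{\theta^2}E_I(q,\theta\ell)\le C\ell^\alpha\theta^{-m}.$$

Use this bound for $\ell\le\theta\le1/\ell$. Use the bound $1$ for smaller $\theta$, and the bound $C\theta^{-2}$, valid because $q\in L^2$, for larger $\theta$. The result is $\int|\Delta q|^m\le C\ell^\alpha\log(2/\ell)$. Hence, for $0<\beta<\alpha$,

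$$\pi(A):=\int_A\int_I\frac{|q(t)-q(t')|^m}{|t-t'|^{1+\beta}}\,dt'\,dt$$

is a finite measure on $I$. This is the Sobolev assertion.

The mean oscillation of $q$ on $Q=(t-\ell,t+\ell)\subset I$ is at most $C(\ell^{\beta-1}\pi(Q))^{1/m}$. Take $d>1-\beta$. By the Vitali covering lemma, $\pi(Q)=O(\ell^d)$ at $\mathcal H^d$-almost every $t$. At such $t$ the mean oscillations are summable over dyadic $\ell$, so $t$ is a Lebesgue point. Let $\beta\uparrow\alpha$ and $d\downarrow1-\alpha$. $\square$

## 3. SHORTEST PATHS WITH PRESCRIBED VELOCITY

We now state the main results. Call a unit speed arc $\bar x:[0,1]\to X\subset R^3$ a *strict shortest path in $X$* if every other unit speed curve in $X$ with the same endpoints is longer. By the Cauchy–Schwarz inequality, $\bar x$ is then the unique global minimizer for (P) with $L=\frac12|v|^2$ and $X=\{h\le0\}$.

**Theorem 6.** *Let $\omega$ be a regular modulus. Let $(u,\mu)$ be an $\omega$-pair with $u$ scalar and bounded, and let $0<a<b<1$. Then there exist $c>0$, a function $\phi:R^2\to R$, and a strict shortest path $\bar x$ in $\operatorname{epi}\phi$ such that*

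*(i) $|\phi(y)-\phi(y')|\le\mathrm{const}\cdot\omega(|y-y'|)$ for $|y-y'|\le1$;*

*(ii) the endpoints of $\bar x$ are interior points of $\operatorname{epi}\phi$;*

*(iii) $\dot{\bar x}_2=cu$ a.e. on $(a,b)$, and $-\frac d{dt}\dot{\bar x}_3=c\mu$ on $(a,b)$.*

Thus no inequality stronger than (2) can link a bounded component of $\nu$ to $\mu$ locally, apart from the values of constants. Particular pairs give the following examples.

**Theorem 7.** *In each of the following cases there is a strict shortest path $\bar x$, with interior endpoints, in the epigraph of some $\phi:R^2\to R$ with the stated properties.*

*(a) Let $\omega$ be any modulus with $\omega(\delta)/\delta\to\infty$ as $\delta\downarrow0$. Then $\phi$ has modulus $\omega$ at small distances, and $\dot{\bar x}$ has infinite variation on every subinterval of $(\frac14,\frac34)$.*

*(b) Let $0<\alpha<1$. Then $\phi$ is locally $C^{0,\alpha}$, and $\dot{\bar x}\notin W^{\alpha/(2-\alpha),m}(I)$ for every $I\subset(\frac14,\frac34)$ and every $1\le m<\infty$.*

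*(c) Let $0<\alpha<1$. Then $\phi$ is locally $C^{0,\alpha}$, and $\bar x$ is differentiable at no point of a compact set of positive $\mathcal H^{1-\alpha}$ measure.*

*(d) Let $0<\alpha\le\frac12$. Then $\phi$ is locally $C^{0,\alpha}$, and on $(\frac14,\frac34)$ the component $\dot{\bar x}_3$ is constant while $\dot{\bar x}_2$ is not.*

The next theorem keeps $h$ Lipschitz and tests the nondegeneracy requirement.

**Theorem 8.** *For each $\epsilon>0$ there is $\kappa\in(0,1)$ with the following property. Let $U:[0,1]\to R^2$ be measurable, with $|U|\le\kappa$ and $U=0$ outside $[\frac14,\frac34]$. Put*

$$\bar x(t)=\int_0^t\big(\sqrt{1-|U|^2},\,U\big)\,ds .$$

*Then there is a homeomorphism $\Psi$ of $R^3$ such that $\Psi$ and $\Psi^{-1}$ are $(1+\epsilon)$-Lipschitz and, with $h:=\Psi_3$, the arc $\bar x$ is a strict shortest path in $\{h\le0\}$. At its endpoints $h<0$.*

**Comments.** (1) Suppose that, in one of these examples, $\dot{\bar x}$ has infinite variation and $(\lambda,p,\mu,\gamma)$ satisfy the conditions of [14, Thm. 3]. The Euler–Lagrange condition makes $p$ constant, and the Weierstrass condition gives $q=\lambda\dot{\bar x}$ a.e. By (1), $q$ has bounded variation, so $\lambda=0$ and $q=0$ a.e. Since $\mu$ vanishes near both endpoints, it follows that

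$$\lambda=0,\qquad p=0,\qquad\gamma=0\quad\mu\text{-a.e.}\tag{5}$$

In Theorem 7(a) take $h(x)=\phi(x_1,x_2)-x_3$. Every element of $\partial^>h$ has third component $-1$, so (5) forces $\mu=0$. There are therefore no multipliers, although $0\notin\partial^>h$. No weaker modulus can replace the Lipschitz hypothesis on $h$.

The same applies to [14, Thms. 4 and 5]. One adjoins the running cost as a state, using the constant convex velocity set $\{(v,z):z\ge\frac12|v|^2\}$.

(2) Parts (b) and (c) of Theorem 7 show that the order of smoothness and the dimension in Corollary 5(b) are optimal. So is the integrability exponent $2-\alpha$. Indeed, the last paragraph of the proof of that corollary shows that the velocity in (c) cannot lie in $W^{s,m}_{\rm loc}$ if $sm>\alpha$. Part (d) shows that $o(\delta^{1/2})$ in Corollary 5(c) cannot be replaced by $O(\delta^{1/2})$.

(3) In Theorem 8, $h$ can be decreased by any amount $\eta$ within distance $(1+\epsilon)\eta$ of any point. All its limiting subgradients therefore have norm between $(1+\epsilon)^{-1}$ and $1+\epsilon$. The theorem of Vinter and Zheng applies, but if $U$ has infinite variation it yields only the vacuous multipliers (5). Their nondegeneracy requirement thus cannot be imposed on the unconvexified subgradients instead.

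## 4. PROOF OF THEOREM 6

We begin with coordinates that will also serve in Section 6. Given a Borel function $U:R\to R^2$ with $|U|\le\kappa\le\frac1{20}$, define

$$T=\big(\sqrt{1-|U|^2},U\big),\qquad\bar x(t)=\int_0^tT\,ds,\qquad\Phi(t,\zeta)=\bar x(t)+(0,\zeta).\tag{6}$$

Since $|T-(1,0,0)|\le2\kappa$, the map $\Phi-\mathrm{id}$ is $2\kappa$-Lipschitz. So $\Phi$ is a homeomorphism of $R^3$, and $\Phi^{-1}$ has Lipschitz constant at most $(1-2\kappa)^{-1}\le\frac{10}9$. For a unit speed curve $x(\sigma)=\Phi(t(\sigma),\zeta(\sigma))$, the change of variables formula gives

$$x'=t'\,T(t)+(0,\zeta')\quad\text{a.e.}\tag{7}$$

Next we cut off the given pair. Put $r_0=\frac12\min\{a,1-b\}$, $a'=a-r_0$ and $b'=b+r_0$. Let $u_0$ equal $u$ on $(a,b)$ and $0$ elsewhere on $R$. Let $\mu_0$ be the restriction of $\mu$ to $(a',b')$, plus unit atoms at $a$ and $b$.

**Lemma 9.** *There is $C_0$ such that, for all $I\subset R$, $\delta>0$ and $r\ge0$,*

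$$E_I(u_0,\delta)\le C_0\Big[\omega(\delta)\mu_0(I^r)+\min\Big\{\omega(\delta),\frac{\omega(\delta)^2}r\Big\}\Big].\tag{8}$$

*For $r=0$ the minimum is read as $\omega(\delta)$.*

*Proof.* We may assume that $I$ meets $(a,b)$. Let $C$ be the constant in (2), and suppose first that $C\omega(\delta)\le r\le r_0$. Extend by zero the optimal $w$ for $E_{I\cap(a,b)}(u,\delta)$. This adds a jump of size at most $\|u\|_\infty$ at each of the points $a,b$ that lies in $I$. In this range $\delta$ is bounded, so $\delta\le\mathrm{const}\cdot\omega(\delta)$ by concavity. The atoms therefore pay for the jumps, and (8) follows from (2).

Taking $r=r_0$ gives

$$E_I(u_0,\delta)\le\mathrm{const}\cdot\omega(\delta)\tag{9}$$

when $C\omega(\delta)\le r_0$. For the other $\delta$, (9) follows from $E_I(u_0,\delta)\le\frac12\|u\|_{L^2}^2$.

Inequality (9) implies (8) if $r\ge1$, since then $a\in I^r$. It also implies (8) if $C\omega(\delta)\ge r_0r$. In the remaining case, apply the first paragraph with $r_0r$ in place of $r$. $\square$

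Multiply $u_0$ and $\mu_0$ by a small $c>0$, keeping their names. Then (8) persists with a new $C_0$. With a suitable Borel representative of $u_0$ we may assume that

$$U(t):=\big(u_0(t),\,-\mu_0((-\infty,t])\big)$$

satisfies $|U|\le\frac1{20}$ everywhere. Define $\bar x$ and $\Phi$ by (6), and write $\zeta=(\psi,\eta)$. For $M\ge1$ set

$$X_0=\Phi\big(\{\eta\ge M\omega(|\psi|)\}\big),\qquad X=\Phi\big(\{\eta\ge M\omega(|\psi|)-d_{[a',b']}(t)\}\big).$$

The set $X$ is the epigraph of

$$\phi(x_1,x_2)=\bar x_3(t)+M\omega(|x_2-\bar x_2(t)|)-d_{[a',b']}(t),\qquad t=\bar x_1^{-1}(x_1).$$

Since $\omega$ is concave, and hence subadditive, assertion (i) of the theorem holds. Assertions (ii) and (iii) are immediate. It remains to prove minimality.

**Proposition 10.** *For sufficiently large $M$ the following holds. If $t_0<a'$, $t_1>b'$, and $x:[0,\ell]\to X_0$ is a unit speed curve from $\bar x(t_0)$ to $\bar x(t_1)$, then*

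$$\ell\ge t_1-t_0+\frac15\int_0^\ell|\zeta'|^2d\sigma .$$

*Proof.* *Step 1: the excess length.* The coordinate $t(\sigma)$ need not be monotone, so we use its running maximum $\tau(\sigma)=\max_{[0,\sigma]}t$. Put

$$G=(1-\tau')^2+|\zeta'|^2,\qquad D=1-\tau'-U(\tau)\cdot\zeta'.$$

We claim that $G\le3D$ a.e. At almost every $\sigma$, either $\tau'=0$, or $\tau=t$ and $\tau'=t'$. In the first case $|\zeta'|\le\frac{10}9$ gives $G\le\frac{181}{81}$ and $D\ge\frac{17}{18}$. In the second case (7) gives

$$D=1-T\cdot x'=\tfrac12|x'-T|^2=\tfrac12\big|(\tau'-1)T+(0,\zeta')\big|^2\ge\tfrac12\big(\tfrac9{10}\big)^2G.$$

The claim follows.

For $s\in(a',b')$ let $\sigma_s$ be the first $\sigma$ with $\tau(\sigma)=s$. Let $\hat\mu$ be the image of $\mu_0$ under $s\mapsto\sigma_s$. Since $\eta(\ell)=0$, Fubini's theorem gives $\int U_2(\tau)\eta'\,d\sigma=\int\eta\,d\hat\mu$. As $\tau(0)=t_0$ and $\tau(\ell)\ge t_1$, we conclude that

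$$\ell-(t_1-t_0)\ge\int(1-\tau')\,d\sigma\ge\frac13\int G\,d\sigma+\int\eta\,d\hat\mu+\int u_0(\tau)\psi'\,d\sigma.\tag{10}$$

Only the last term can be negative. In estimating it we shall twice use

$$1\le2\tau'+(1-\tau')^2.\tag{11}$$

*Step 2: truncation.* For each integer $j$ put $\delta_j=2^j$, $\omega_j=\omega(\delta_j)$ and

$$\psi_j=\operatorname{sgn}(\psi)\min\{(|\psi|-\delta_j)^+,\delta_j\},$$

$$A_j=\{\delta_j<|\psi|<2\delta_j\},\qquad B_j=\{M\omega_j/2<\eta<M\omega_j\}.$$

The sets $A_j$ are disjoint. Almost everywhere, $\psi_j'=\psi'1_{A_j}$ and $\sum_j\psi_j'=\psi'$. Because $x$ lies in $X_0$, we have $\eta\ge M\omega_j$ wherever $\psi_j\ne0$.

Let $S=(\sigma_0,\sigma_3)$ be a component of $\{\eta>M\omega_j/2\}$ which meets $A_j$. Let $\sigma_1<\sigma_2$ be the first and last points of $S$ where $\eta\ge M\omega_j$. Then $\psi_j=0$ on $S\setminus(\sigma_1,\sigma_2)$. Put

$$I=(\tau(\sigma_1),\tau(\sigma_2)),\qquad r=\min\{\tau(\sigma_1)-\tau(\sigma_0),\ \tau(\sigma_3)-\tau(\sigma_2)\}.$$

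Let $w$ be optimal for $E_I(u_0,\delta_j)$. Represent it on the closure of $I$ so that $|w|\le\frac1{20}$ and its pointwise variation is $\operatorname{Var}_I(w)$. If $I$ is empty, take $w=u_0(\tau(\sigma_1))$ and $E_I=0$. Since $\tau$ is monotone, integration by parts gives

$$\Big|\int_{\sigma_1}^{\sigma_2}w(\tau)\psi_j'\,d\sigma\Big|\le\delta_j\operatorname{Var}_I(w).$$

The function $f=|u_0(\tau)-w(\tau)|$ is at most $\frac1{10}$ on $[\sigma_1,\sigma_2]$. By (11),

$$f|\psi'|\le\tfrac1{16}|\psi'|^2+4f^2\le\tfrac1{16}G+8f^2\tau'.$$

Integrate over $S\cap A_j$ and use $\int_{\sigma_1}^{\sigma_2}f^2\tau'\,d\sigma=\int_I|u_0-w|^2dt$. We obtain

$$\Big|\int_Su_0(\tau)\psi_j'\,d\sigma\Big|\le\frac1{16}\int_{S\cap A_j}G\,d\sigma+16E_I(u_0,\delta_j).\tag{12}$$

*Step 3: the two terms in (8).* If $s\in I^r\cap(a',b')$, then $\tau(\sigma_0)<s<\tau(\sigma_3)$, so $\sigma_s\in S$. Hence $\mu_0(I^r)\le\hat\mu(S)$.

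Let $S'$ be whichever of $(\sigma_0,\sigma_1)$ and $(\sigma_2,\sigma_3)$ attains the minimum defining $r$, and put $g=\int_{S'}G$. Then $S'\subset B_j$, and $\eta$ changes by $M\omega_j/2$ across $S'$. By (11), $S'$ has length at most $2r+g$. The Cauchy–Schwarz inequality gives

$$(M\omega_j/2)^2\le(2r+g)g.$$

Treating $g\le r$ and $g>r$ separately, we find that $\min\{\omega_j,\omega_j^2/r\}\le12g/M$. Lemma 9 now yields

$$E_I(u_0,\delta_j)\le C_0\Big[\omega_j\hat\mu(S)+\frac{12}M\int_{S\cap B_j}G\,d\sigma\Big].\tag{13}$$

*Step 4: summation.* Regularity of $\omega$ gives $\omega_{j+1}\ge\vartheta\omega_j$. Therefore each $\sigma$ lies in at most $1+\log2/\log\vartheta$ of the sets $B_j$, and

$$\sum_{j:\ M\omega_j<2\eta}\omega_j\le\frac{2\vartheta}{\vartheta-1}\,\frac\eta M .$$

Sum (12) and (13) over $S$ and $j$. With $C_1$ depending only on $C_0$ and $\vartheta$, we get

$$\Big|\int u_0(\tau)\psi'\,d\sigma\Big|\le\Big(\frac1{16}+\frac{C_1}M\Big)\int G\,d\sigma+\frac{C_1}M\int\eta\,d\hat\mu .$$

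Take $M\ge16C_1$ and substitute in (10). Since $\frac13-\frac18>\frac15$, the proposition follows. $\square$

We can now finish the proof of Theorem 6. Let $x$ be a unit speed curve of length $\ell$ in $X$ from $\bar x(0)$ to $\bar x(1)$. It has a subarc $x_*$ which crosses the slab $a'\le t\le b'$ without leaving it, from a point $P$ with $t=a'$ to a point $Q$ with $t=b'$. This subarc lies in $X_0$. Let $\ell_*$ be its length.

For $t\le a'$ and for $t\ge b'$, the function $T$ has constant values $T^-$ and $T^+$, and $\Phi$ is affine. Write $P=\Phi(a',\psi,\eta)$. For large $\rho$, precede $x_*$ by the broken line with vertices

$$\Phi(a'-2\rho,0,0),\qquad\Phi(a'-\rho,0,\eta),\qquad P.$$

This line lies in $X_0$ and has length $2\rho+T^-\cdot(P-\bar x(a'))+O(1/\rho)$. In the same way join $Q$ to $\bar x(b'+2\rho)$, with length $2\rho+T^+\cdot(\bar x(b')-Q)+O(1/\rho)$.

Apply Proposition 10 to the extended curve, let $\rho\to\infty$, and add $a'+1-b'$ to both sides. This gives

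$$T^-\cdot(P-\bar x(0))+\ell_*+T^+\cdot(\bar x(1)-Q)\ge1+\frac15\int_{x_*}|\zeta'|^2d\sigma .$$

The left side is at most $\ell$, so $\ell\ge1$. If $\ell=1$, the two outer parts of $x$ are segments in the directions $T^-$ and $T^+$, and $\zeta$ is constant on $x_*$. Then $\zeta\equiv0$ and $x=\bar x$. Q.E.D.

## 5. PROOF OF THEOREM 7

In each case we exhibit a pair and apply Theorem 6 with $(a,b)=(\frac14,\frac34)$. It suffices to check (2) for small $\delta$, because $C$ can be increased.

For (a) and (b), let $\mu$ be Lebesgue measure and let

$$u(t)=\sum_{k\ge1}c_k\cos N_kt,\qquad c_k>0,\quad\sum_kc_k<\infty,\quad N_{k+1}\ge2N_k\ge2.$$

Taking a partial sum as $w$ gives, for each $j$,

$$E_I(u,\delta)\le\mu(I)\Big[\delta\sum_{k\le j}c_kN_k+\frac12\Big(\sum_{k>j}c_k\Big)^2\Big].\tag{14}$$

We detect irregularity by the classical test for lacunary series. Take a Schwartz function $\varphi$ for which $\int\varphi(y)e^{i\xi y}dy$ equals $1$ at $\xi=1$ and vanishes for $\xi\notin(\frac12,2)$. Then $\int\varphi=\int y\varphi=0$, and for all $t$ and $k$,

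$$\Big|\int\big(u(t+y/N_k)-u(t)\big)\varphi(y)\,dy\Big|=\frac{c_k}2.\tag{15}$$

*Case (a).* Put $\tilde\omega(\delta)=\sqrt{\delta\omega(\delta)}$. This is a regular modulus, with $\tilde\omega=o(\omega)$ and $\tilde\omega(\delta)/\delta\to\infty$ as $\delta\downarrow0$. Choose the $N_j$ so that $\tilde\omega(\delta)\ge(j+2)\delta$ for $\delta\le N_j^{-2}$, and let $c_k=1/N_k$.

For $N_{j+1}^{-2}<\delta\le N_j^{-2}$, the bracket in (14) is at most $(j+2)\delta$. So $(u,\mu)$ is an $\tilde\omega$-pair.

If $u$ were differentiable at some point, (15) and dominated convergence would give $c_kN_k\to0$, which is false. Thus the continuous function $u$ has infinite variation on every interval.

*Case (b).* Put $s=\alpha/(2-\alpha)$, $N_k=2^k$ and $c_k=2^{-ks}$. Choose $j$ with $2^{-j(1+s)}$ comparable to $\delta$. The bracket in (14) is then $O(\delta^{2s/(1+s)})=O(\delta^\alpha)$. So $(u,\mu)$ is a $\delta^\alpha$-pair.

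By (15) and Hölder's inequality, the numbers

$$\int|u(t+y)-u(t)|^m\,2^{k(1+sm)}|\varphi(2^ky)|\,dy$$

have a positive lower bound independent of $k$ and $t$. Also $\sum_k2^{k(1+sm)}|\varphi(2^ky)|\le\mathrm{const}\cdot|y|^{-1-sm}$. Hence

$$\int|u(t+y)-u(t)|^m|y|^{-1-sm}dy=\infty\quad\text{for every }t.$$

Since $u$ is bounded, the divergence occurs at $y=0$. Thus $u\notin W^{s,m}(I)$ for every $I$.

*Case (c).* Put $d=1-\alpha$. Let $Z$ be the symmetric Cantor set built on $[\frac13,\frac23]$ with two pieces and ratio $2^{-1/d}$. Then $0<\mathcal H^d(Z)<\infty$. The natural probability measure $\mu_Z$ satisfies $\mu_Z((z-r,z+r))\ge\mathrm{const}\cdot r^d$ for $z\in Z$ and $r\le1$.

Let $u$ be the derivative of the distance function $d_Z$. Let $\mu$ be $\mu_Z$ plus an atom of mass $|\Gamma|^{d/\alpha}$ at the midpoint of each bounded component $\Gamma$ of $R\setminus Z$. The atoms have total mass at most $\sum_{k\ge0}2^{k(1-1/\alpha)}<\infty$. We show that

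$$E_I(u,\delta)\le\mathrm{const}\cdot\delta^\alpha\mu(I^r)\qquad\text{if } I^r\subset(0,1)\text{ and }3\delta^\alpha\le r.\tag{16}$$

Suppose first that $Z$ meets $I^{2\delta}$. Let $n_\delta$ be the size of a maximal $\delta$-separated subset of $Z\cap I^{2\delta}$. Since $3\delta\le r$, we have $n_\delta\delta^d\le\mathrm{const}\cdot\mu_Z(I^r)$.

Let $w$ be the derivative of $(d_Z-\delta)^+$. Then $\int_I|u-w|^2\le4n_\delta\delta$. Only components of $R\setminus Z$ longer than $2\delta$ contribute to $\operatorname{Var}_I(w)$, and each contributes at most $4$. Each such component that meets $I$ has an endpoint in $I^{2\delta}$, so there are at most $2n_\delta$ of them. Hence $E_I(u,\delta)\le10n_\delta\delta$, which gives (16).

Suppose next that $Z$ misses $I^{2\delta}$. Then $E_I(u,\delta)=0$ unless $I$ contains the midpoint of a bounded component $\Gamma$. In that event $E_I(u,\delta)\le2\delta$. If $|\Gamma|\le r$, then $\mu_Z(I^r)\ge\mathrm{const}\cdot r^d\ge\mathrm{const}\cdot\delta^d$. If $|\Gamma|>r$, the atom has mass at least $r^{d/\alpha}\ge\delta^d$. Either way (16) holds.

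Theorem 6 now gives a path with $\bar x_2=c\,d_Z+\mathrm{const}$ near $Z$. At $z\in Z$ the derivative of $d_Z$ could only be zero. But $z$ lies in arbitrarily short construction intervals, and at the midpoint of each, $d_Z$ is a fixed positive fraction of the interval's length. So the derivative does not exist.

*Case (d).* Take $u(t)=t$ and $\mu=0$. Then $E_I(u,\delta)\le\delta\le\delta^{2\alpha}/r$ for $\delta,r\le1$. Q.E.D.

## 6. PROOF OF THEOREM 8

We twist a half-space back and forth, at every scale, about a line in its boundary. Any curve that avoids the line must then move sideways at a definite rate.

Identify $R^2$ with the complex plane, and fix $\beta\in(0,\frac12]$. Choose an integer $m\ge2$ with $20/\log m\le\beta$. Put $N=10m/\beta$ and $\Lambda=2\pi Nm$. For integers $j$ define

$$\Theta(t,m^j)=10\sin\big(t/(Nm^j)\big),$$

and extend $\Theta(t,\rho)$ to all $\rho>0$ by linear interpolation in $\log\rho$. Then

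$$\rho|\partial_t\Theta|\le\beta,\qquad\rho|\partial_\rho\Theta|\le\beta\quad\text{a.e.}\tag{17}$$

For $m^j\le\rho\le m^{j+1}$, the function $\Theta(\cdot,\rho)$ has period $2\pi Nm^{j+1}\le\Lambda\rho$. Its mean is zero, and by orthogonality its mean square is at least $25$. Consequently

$$\Theta(\cdot,\rho)\text{ has oscillation at least }5\text{ on every interval of length }\Lambda\rho.\tag{18}$$

**Lemma 11.** *Let $(t(\sigma),\zeta(\sigma))$ be a Lipschitz curve on a compact interval, along which $\zeta\ne0$ and $\operatorname{Im}(\zeta e^{-i\Theta(t,|\zeta|)})\le0$. Let $\Delta$ be the increment of $t$ and $V$ the length of $\zeta$. Then*

$$|\Delta|\le\Lambda\,(2V+\max|\zeta|).$$

*Proof.* Cut the curve into successive pieces as follows. A piece starting at $\zeta_0$, with $|\zeta_0|=\rho$, ends when $|\zeta-\zeta_0|$ first equals $\rho/2$, or when the curve ends. There are finitely many pieces, since $\min|\zeta|>0$.

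On such a piece a continuous argument of $\zeta$ stays in an interval of length $\pi/3$. The continuous function $\arg\zeta-\Theta(t,|\zeta|)$ has non-positive sine, so it stays in an interval of length $\pi$. By (17), $|\Theta(t,|\zeta|)-\Theta(t,\rho)|\le\beta\log2$. Hence $\Theta(t(\sigma),\rho)$ has oscillation at most $4\pi/3+\log2<5$.

By (18), $t$ varies by at most $\Lambda\rho$ on the piece. On every piece except the last, $\zeta$ has length at least $\rho/2$. Summation gives the result. $\square$

Take $\kappa\le\min\{\beta,\frac1{20}\}$ so small that

$$(1-2\kappa)\sqrt{1+(6\Lambda)^{-2}}>1.\tag{19}$$

Given $U$, choose a Borel representative, extend it by zero, and define $\Phi$ by (6). Set

$$\Psi(\Phi(t,\zeta))=\Big(t,\ \zeta e^{-i\Theta(t,|\zeta|)}-i\beta\,d_{[1/4,3/4]}(t)\Big),$$

where the first term of the second entry is $0$ for $\zeta=0$.

By (17), the twist $(t,\zeta)\mapsto(t,\zeta e^{-i\Theta})$ and its inverse $(t,\zeta)\mapsto(t,\zeta e^{i\Theta})$ are $(1+2\beta)$-Lipschitz. The map $\Psi$ is the composition of $\Phi^{-1}$, the twist, and a $(1+\beta)$-bi-Lipschitz shear. It is therefore $(1+\epsilon)$-bi-Lipschitz if $\beta$ is small in terms of $\epsilon$. With $h=\Psi_3$ we have $h(\bar x(t))=-\beta d_{[1/4,3/4]}(t)$. So $\bar x$ is feasible, and $h<0$ at its endpoints.

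Let $x=\Phi(t,\zeta)$ be a unit speed curve in $\{h\le0\}$ from $\bar x(0)$ to $\bar x(1)$. A subarc on which $t$ has increment $\Delta$ and $\zeta$ has length $V$ has length at least

$$(1-2\kappa)\sqrt{\Delta^2+V^2}.\tag{20}$$

Choose a subarc $x_*$ which goes from $t=\frac14$ to $t=\frac34$ within the slab between these planes. Along it, $\operatorname{Im}(\zeta e^{-i\Theta})\le0$. On each of the two remaining parts of $x$ the first Cartesian coordinate increases by $\frac14$. Each therefore has length at least $\frac14$, with equality only if it coincides with the corresponding part of $\bar x$.

Suppose that $\zeta$ has no zero on $x_*$. Let $V$ be the length of $\zeta$ along the whole of $x$, so that $\max|\zeta|\le V$. Lemma 11 gives $\frac12\le3\Lambda V$. By (19) and (20), the length of $x$ exceeds $1$.

Suppose instead that $\zeta$ has a zero on $x_*$. Consider a component of $\{\zeta\ne0\}$ in the parameter interval of $x_*$, with its own $\Delta$ and $V>0$. At one end at least $\zeta$ vanishes, so $\sup|\zeta|\le V$ on the component. Lemma 11, applied to compact subintervals, gives $|\Delta|\le3\Lambda V$. By (19) and (20), the length of the component strictly exceeds $|\Delta|$.

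On $\{\zeta=0\}$, equation (7) gives $|t'|=1$ a.e. It follows that $\int_{x_*}(1-t')\,d\sigma\ge0$, with equality only if $\zeta\equiv0$ and $t'=1$ a.e. on $x_*$. Thus $x_*$ has length at least $\frac12$. The curve $x$ therefore has length at least $1$, with equality only if $x=\bar x$. Q.E.D.
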